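# Minimax Estimation of Single-Index Models with Responses Censored Outside a Narrow Window

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many uncensored responses are needed to estimate the link function of a single-index model whose error distribution is unknown. A response is recorded only if it lies in a window of length $\ell\in[1/n,1]$ above the detection limit. Otherwise, only the side on which it falls is known. We assume that, locally, the covariate density is Lipschitz and positive, the link has smoothness $s\ge2$ and nonzero slope at a known point, and the error density is bounded away from zero and infinity and is $\alpha$-Hölder, $0\le\alpha\le1$. The index parameter is then root-$n$ estimable for every $\ell$. The pointwise minimax rate for the link, up to its location constant, is exactly
$$n^{-s/(2s+1)}+(n\ell)^{-1/2}+n^{-1/2}\max\{\ell,n^{-1/(2s)}\}^{\alpha-1}.$$
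Thus the uncensored rate can be attained with a vanishing fraction of uncensored responses. When $\alpha<1/2$, the rate has four regimes, and in one of them widening the window does not improve it.

**Key words and phrases:** Binary response, minimax lower bound, nonparametric censored regression, single-index model, two-limit Tobit model.

## 1. Introduction

Many instruments report a numerical value only within a limited range. An assay has lower and upper limits of quantification, and a sensor saturates. Even when there is only a lower limit, an additive error model may be credible only near that limit.

For one fixed limit, Tobin (1958) studied a linear regression with normal errors. Lewbel and Linton (2002) removed both restrictions. They recovered the regression function $m$ from the identity $dm=dr/q$, where $r$ is the mean of the censored response and $q$ is the probability that it is uncensored. Huang, Li, Liang and Tang (2020) brought this method to single-index models. They obtained a root-$n$ estimator of the index and, up to a location constant, the uncensored rate $n^{-2/5}$ for the link. Their Assumption A.2(iii) keeps $q$ away from zero, so that a positive fraction of the responses is measured exactly.

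For two fixed limits, Rosett and Nelson (1975) treated the normal linear model. Greene (1999) gave the corresponding derivative identity for general errors, and Altonji, Ichimura and Otsu (2012) estimated derivatives in nonseparable models. When the limits coincide, the response is binary. The index remains root-$n$ estimable (Ichimura, 1993; Klein and Spady, 1993), but the link cannot be separated from the error distribution without further restrictions (Matzkin, 1992). Foucart and Needham (2017) studied the passage from exact to binary measurements for sparse linear recovery. We know of no minimax result for this passage when both the link and the error distribution are unknown.

In this paper, we ask how far the measured part of the response can be reduced before the rates of Huang et al. (2020) are lost. We answer with a lower bound and an estimator that attains it, without logarithmic factors. The conditions are a regular design, a smooth link with nonzero slope at a known point, and an error density bounded above and below on the relevant range.

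For a link with a Lipschitz derivative, the rate $n^{-2/5}$ requires of order $n^{4/5}$ uncensored responses if the error density is $1/2$-Hölder, and of order $n^{9/10}$ if no continuity is imposed. These numbers are also sufficient. In the latter case, the minimax rate stays at $n^{-1/4}$ while the number of uncensored responses grows from $n^{1/2}$ to $n^{3/4}$. The obstruction is a pair of models with different links whose uncensored observations have exactly the same distribution.

Section 2 describes the model and the estimators. Section 3 states the upper and lower bounds, and Section 4 works out two examples, including the consequence for data with a single detection limit. All proofs are in the Supplementary Materials at the end of the paper.

## 2. Model and Methods

### 2.1 Model

The latent responses satisfy
$$Y_i^*=m(X_i^\top\beta)-\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
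The pairs $(X_i,\epsilon_i)$ are i.i.d., $X_i\in\mathbb R^d$ with $d\ge2$ fixed, and $\|\beta\|=1$. The error is independent of $X_i$, with unknown distribution function $F$ and density $f$. For a known $\ell\in[1/n,1]$, we observe $X_i$ and
$$Y_i=\min\{\max(Y_i^*,0),\ell\}. \tag{2.2}$$
The observation scheme of Huang et al. (2020) corresponds to $\ell=\infty$, and (2.2) can be computed from their data. Write $N=n\ell$.

To remove the location constant, we fix $u_0\in(0,1)$ and estimate
$$\theta=m(u_0)-m(0).$$
Throughout, $s\ge2$, $\alpha\in[0,1]$ and $L\ge1$ are fixed, and $k=\lceil s\rceil-1$. The estimators use $s$ and $L$, but not $\alpha$.

**Remark 1.** The indicator $I(Y_i>0)$ has the same conditional law under $(m,F)$ and $(T\circ m,F\circ T^{-1})$, for every increasing bijection $T$ of $\mathbb R$. The window is what allows these models to be distinguished.

### 2.2 Paired-difference estimator of $\beta$

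Define $Z_i=Y_i/\ell$ and $D_i=I(0<Y_i<\ell)/\ell$. Both follow ordinary single-index regressions.

**Assumption A.1.** On the interval $[\min_{|u|\le2}m(u)-1,\ \max_{|u|\le2}m(u)]$, we have $1/L\le f\le L$ and $|f(t)-f(t')|\le L|t-t'|^\alpha$.

For $\alpha=0$, no continuity is required. The first part of the next result is the two-limit form of Proposition 1 of Huang et al. (2020); see also Greene (1999).

**Proposition 1.** *Let $w(t)=\ell^{-1}\int_{t-\ell}^tF(y)\,dy$, $r=w\circ m$ and $\lambda=w'\circ m$. Then $E(Z\mid X)=r(X^\top\beta)$, $E(D\mid X)=\lambda(X^\top\beta)$ and, wherever $m$ is differentiable,*
$$r'=m'\lambda. \tag{2.3}$$
*Under Assumption A.1, for $t,t'\in m([-2,2])$,*
$$1/L\le w'(t)\le L,\qquad |w'(t)-w'(t')|\le L\min\{|t-t'|^\alpha,\ \ell^{\alpha-1}|t-t'|\}. \tag{2.4}$$

Since $r''$ need not be bounded uniformly in $\ell$, we estimate $\beta$ without smoothing. Let $c_0=1/(2L^2)$, and retain those of the first $\lfloor n/2\rfloor$ observations for which $\|X_i\|\le c_0$. Let $\mathcal G$ be a maximal $n^{-1/2}$-separated subset of $\{b:\|b\|=1,\ b_1\ge1/L\}$.

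For each $b\in\mathcal G$, sort the retained observations by $X_i^\top b$. Pair the first with the second, the third with the fourth, and so on. Set
$$S(b)=\frac1n\sum_{\text{pairs }(i,j)}(X_i-X_j)(Z_i-Z_j),\qquad \hat\beta\in\arg\min_{b\in\mathcal G}\|S(b)\|.$$
This combines the differencing device of Yatchew (1997) with a score equation of the type used by Balabdaoui, Groeneboom and Hendrickx (2019).

### 2.3 Nonparametric estimation of $m(\cdot)$

The method of Lewbel and Linton (2002) divides by $\lambda$ in (2.3) and then integrates. Here $\lambda$ may oscillate quickly, so we first integrate (2.3) against local test functions and then solve for $m'$. Integration by parts is used in a similar way by Powell, Stock and Stoker (1989) and Brunel, Clairon and d'Alché-Buc (2014). Let
$$h=\max\{n^{-1/(2s)},N^{-1/2}\},\qquad H=n^{-1/(2s+1)},\qquad M=\lceil n^{3/4}\rceil.$$

**Step 1.** In the second half of the sample, put $V_i=X_i^\top\hat\beta$. Retain the observations with $|V_i|\le1$ and $\|X_i-V_i\hat\beta\|\le1$. Divide $[-1,1]$ into $M$ equal bins. On each bin, let $\hat r$ and $\hat\lambda$ equal the averages of $Z_i$ and $D_i$ over the retained observations with $V_i$ in that bin. Use zero for an empty bin.

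**Step 2.** For integers $|j|\le1/h-1$, write $x=(v-jh)/h$ and define
$$\varphi_j(v)=(1-|x|)_+,\qquad p_j(v)=(1,x,\dots,x^{k-1})^\top.$$
Compute
$$\hat G_j=\frac1h\int\varphi_jp_jp_j^\top\hat\lambda,\qquad \hat a_j=-\hat G_j^{-1}\,\frac1h\int(\varphi_jp_j)'\,\hat r,$$
with $\hat a_j=0$ if $\hat G_j$ is singular. Then $p_j^\top\hat a_j$ estimates $m'$ near $jh$.

**Step 3.** Fix a bounded kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int t^iK(t)\,dt=0$ for $1\le i\le k$. Put $K_H(t)=K(t/H)/H$, and define
$$\chi(v)=\int_{-\infty}^v\{K_H(t)-K_H(t-u_0)\}\,dt,\qquad \hat\theta=\int\chi\sum_j\varphi_jp_j^\top\hat a_j.$$
Finally, truncate $\hat\theta$ to $[-2L,2L]$.

## 3. Asymptotic Properties

We need two further conditions.

**Assumption A.2.** On $[-2,2]$, the link satisfies $|m^{(i)}|\le L$ for $0\le i\le k$ and $|m^{(k)}(u)-m^{(k)}(v)|\le L|u-v|^{s-k}$. In addition, $|m'(0)|\ge1/L$.

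**Assumption A.3.** On $B=\{x:\|x\|\le2\}$, the density $g$ of $X$ is $L$-Lipschitz and satisfies $1/L\le g\le L$. The first coordinate of $\beta$ is at least $1/L$.

The density $g$ is unknown and is unrestricted outside $B$. The link need not be monotone, and the error need not be symmetric or have any moments. Unlike Huang et al. (2020), we require a lower bound on $f$. It ensures that the expected number of uncensored responses with $X_i\in B$ is of order $N$.

Let $\mathcal P$ be the class of models (2.1)–(2.2) satisfying Assumptions A.1–A.3. With $a\vee b=\max(a,b)$, define
$$\rho_{n,\ell}=n^{-s/(2s+1)}+(n\ell)^{-1/2}+n^{-1/2}\big(\ell\vee n^{-1/(2s)}\big)^{\alpha-1}. \tag{3.1}$$
The constants below may depend on $s,\alpha,L,d,u_0$ and $K$, but not on $n$ or $\ell$.

**Theorem 1.** *For every $\eta>0$, there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\ell\in[1/n,1]$,*
$$\sup_{P\in\mathcal P}P\big(\|\hat\beta-\beta\|>Cn^{-1/2}\big)\le\eta.$$

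**Theorem 2.** *For every $\eta>0$, there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\ell\in[1/n,1]$,*
$$\sup_{P\in\mathcal P}P\big(|\hat\theta-\theta|>C\rho_{n,\ell}\big)\le\eta.$$

**Theorem 3.** *Suppose that $L$ exceeds a constant depending only on $s$ and $d$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\ell\in[1/n,1]$,*
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P}P\big(|\tilde\theta-\theta|\ge c\rho_{n,\ell}\big)\ge\frac14,$$
*where the infimum is over all estimators. The bound holds even if $\beta$ is known, $X$ is uniform on $B$, the link is increasing, and $f$ is symmetric, compactly supported and infinitely differentiable, with no uniform bound on its derivatives beyond Assumption A.1.*

Theorems 2 and 3 show that (3.1) is the minimax rate. Theorem 3 also shows that the symmetry assumed by Huang et al. (2020) cannot improve it. Comparing the three terms gives the following thresholds.

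**Corollary 1.** *Let $L$ be as in Theorem 3 and let $\ell=\ell_n\in[1/n,1]$. Uniformly consistent estimation of $\theta$ over $\mathcal P$ is possible if and only if $n\ell\to\infty$. The rate $n^{-s/(2s+1)}$ is attainable if and only if*
$$\liminf_{n\to\infty}\ \ell\,n^{\nu_*}>0,\qquad \nu_*=\frac1{(2s+1)\max(1,2-2\alpha)}.$$

**Remark 2.** The first term of (3.1) is the usual smoothing error (Stone, 1980). The second is the cost of learning the scale of the latent response. The third comes from an error density with alternating high and low flat pieces. Stretching the high pieces and shortening the low ones can preserve their total probability while changing their total length. If the link is deformed in the same way, the uncensored observations do not reveal the change. Interactions between two oscillating perturbations also drive the lower bounds of Robins et al. (2009), in different models.

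**Remark 3.** The proof of Theorem 3 uses only $s\ge1$. For Lipschitz links and $\alpha=0$, it shows that uniform consistency requires $N/\sqrt n\to\infty$. We do not claim a matching upper bound for $s<2$, and we do not derive limiting distributions.

## 4. Examples

**Example 4.1.** Let $\ell=n^{-\nu}$, $0\le\nu\le1$. If $\alpha\ge1/2$, the third term of (3.1) is at most the second, and the rate is $n^{-s/(2s+1)}+N^{-1/2}$. If $\alpha<1/2$, there are four regimes, shown in Table 1. In the third, a polynomial increase in the number of uncensored responses leaves the rate unchanged.

Table 1: Minimax rates over $\mathcal P$ when $\alpha<1/2$.

| Range of $\nu$ | Rate | The case $s=2$, $\alpha=0$ |
|---|---|---|
| $[0,\ \nu_*]$ | $n^{-s/(2s+1)}$ | $n^{-2/5}$ for $n^{9/10}\le N\le n$ |
| $[\nu_*,\ 1/(2s)]$ | $n^{-1/2}\ell^{\alpha-1}$ | $\sqrt n/N$ for $n^{3/4}\le N\le n^{9/10}$ |
| $[1/(2s),\ (1-\alpha)/s]$ | $n^{-(s-1+\alpha)/(2s)}$ | $n^{-1/4}$ for $n^{1/2}\le N\le n^{3/4}$ |
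| $[(1-\alpha)/s,\ 1]$ | $N^{-1/2}$ | $N^{-1/2}$ for $1\le N\le n^{1/2}$ |

**Example 4.2.** Suppose that there is only a lower limit, as in Huang et al. (2020), so that a nonnegative response $Y^\circ$ is observed. Keep Assumptions A.1–A.3, but assume the model only in a layer above the limit:
$$P(Y^\circ>y\mid X)=F\{m(X^\top\beta)-y\},\qquad 0\le y<\ell. \tag{4.1}$$
Larger responses may depend on $X$ in any way.

The variable $\min(Y^\circ,\ell)$ has the law (2.2), so Theorems 1 and 2 apply. The response (2.2) itself satisfies (4.1), so Theorem 3 applies as well. The minimax rate is therefore again (3.1). For $s=2$ and a Lipschitz error density, the rates $n^{-1/2}$ and $n^{-2/5}$ require the model to be correct only within a distance of order $n^{-1/5}$ from the detection limit. No layer of smaller order suffices for the link.

## Supplementary Materials

The letters $c$ and $C$ denote positive constants that may change from line to line. They are uniform over $\mathcal P$, $n$ and $\ell$. We write $\|\cdot\|_2$ for the norm of $L^2[-1,1]$. Assumption A.2 implies that $m'$ is $L$-Lipschitz.

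### S1. Proof of Proposition 1

We have $Y=\int_0^\ell I(Y^*>y)\,dy$ and $P(Y^*>y\mid X)=F\{m(X^\top\beta)-y\}$. This gives the formula for $E(Z\mid X)$. Moreover,
$$w'(t)=\frac{F(t)-F(t-\ell)}{\ell}=\frac1\ell\int_0^\ell f(t-y)\,dy.$$
The first expression gives the formula for $E(D\mid X)$, and (2.3) is the chain rule. The second gives $1/L\le w'\le L$ and the Hölder bound in (2.4). The Lipschitz bound follows from $w''(t)=\{f(t)-f(t-\ell)\}/\ell$, which holds almost everywhere. ∎

### S2. Proof of Theorem 1

On $[-c_0,c_0]$, the derivative $m'$ has constant sign and $|m'|\ge1/(2L)$. By Proposition 1, $r'$ has constant sign there and $c\le|r'|\le C$.

Fix $b\in\mathcal G$. Let $\bar S(b)$ be the mean of $S(b)$ given the covariates, and put $\Delta_{ij}=X_i-X_j$. By the mean value theorem,
$$\bar S(b)=\frac1n\sum_{\text{pairs}}a_{ij}\Delta_{ij}\Delta_{ij}^\top\beta,$$
where the $a_{ij}$ have a common sign and $c\le|a_{ij}|\le C$.

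Write $\beta=\gamma b+\sigma v$, where $v$ is a unit vector orthogonal to $b$ and $\sigma\ge0$. Since $\sigma=\|b-\beta\|\,\|b+\beta\|/2$ and $b_1+\beta_1\ge2/L$, we have $\|b-\beta\|/L\le\sigma\le\|b-\beta\|$. Sorting ensures that $\sum|\Delta_{ij}^\top b|\le2c_0$. Hence
$$\frac{c\sigma}{n}\sum_{\text{pairs}}(v^\top\Delta_{ij})^2-\frac Cn\ \le\ \|\bar S(b)\|\ \le\ C\Big(\sigma+\frac1n\Big). \tag{S.1}$$

Except on an event of probability at most $Ce^{-cn}$, at least $cn$ pairs have both projections $X_i^\top b$ in $[-c_0/2,c_0/2]$. Condition on which observations are retained and on their projections. This fixes the pairs and leaves the observations independent.

Each member of such a pair has a density bounded above and below on a $(d-1)$-dimensional ball of radius at least $c_0/2$. Thus $v^\top X_i$ has conditional variance at least $c$. Hoeffding's inequality gives $\sum(v^\top\Delta_{ij})^2\ge cn$ with probability at least $1-Ce^{-cn}$. Since $|\mathcal G|\le Cn^{d/2}$, with probability tending to one uniformly,
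$$\|\bar S(b)\|\ge c\|b-\beta\|-C/n\qquad\text{for all }b\in\mathcal G. \tag{S.2}$$

Given the covariates, Hoeffding's inequality also shows that $\|S(b)-\bar S(b)\|>tn^{-1/2}$ has probability at most $2de^{-ct^2}$. Let $b^*\in\mathcal G$ be within $n^{-1/2}$ of $\beta$. By (S.1), $\sqrt n\|S(b^*)\|$ is uniformly tight.

For an integer $j\ge1$, at most $Cj^d$ grid points satisfy $j\le\sqrt n\|b-\beta\|<j+1$. On (S.2), for large $j$, each satisfies $\sqrt n\|S(b)\|>c_1j$ except with conditional probability at most $2de^{-cj^2}$, where $c_1>0$ is a constant. For large integers $t$, therefore,
$$P\big(\sqrt n\|\hat\beta-\beta\|\ge t\big)\le P\big(\sqrt n\|S(b^*)\|>c_1t\big)+C\sum_{j\ge t}j^de^{-cj^2}+o(1).$$
Taking $t$ large proves the theorem. ∎

### S3. Proof of Theorem 2

Constants may now depend on $\eta$. Let $N_0$ be a large constant. If $N<N_0$, truncation gives $|\hat\theta-\theta|\le4L\le4L\sqrt{N_0}\,\rho_{n,\ell}$. We may thus assume that $N\ge N_0$. For large $N_0$, the support of $\chi$ then lies in $[-1+2h,1-2h]$. Truncation cannot increase the error, so we ignore it. Put
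$$\kappa=(h\vee\ell)^{\alpha-1}\ge1,\qquad A=\kappa+H^{-1/2}.$$
The choices of $h$ and $H$, together with $s\ge2$, give
$$nh^4\ge1,\qquad Nh^2\ge1,\qquad n^{-1/2}A+N^{-1/2}\le\rho_{n,\ell}. \tag{S.3}$$

**The estimated index.** Condition on the first half of the sample, and write $b=\hat\beta$. By Theorem 1, outside an event of probability $\eta/4$, we have $\|b-\beta\|\le Cn^{-1/2}$.

A retained covariate has the form $X=Vb+W$, where $|V|\le1$ and $W$ lies in the unit ball of $b^\perp$. This cylinder is contained in $B$. Among retained observations, the density $g_V$ of $V$ is therefore Lipschitz and bounded below. The conditional density $g(z\mid v)$ of $W$ is Lipschitz in $v$. With $\gamma=\beta^\top b$, the regressions of $Z$ and $D$ on $V$ are
$$\tilde r(v)=\int r(\gamma v+\beta^\top z)g(z\mid v)\,dz,\qquad \tilde\lambda(v)=\int\lambda(\gamma v+\beta^\top z)g(z\mid v)\,dz.$$

The function $\tilde r$ is Lipschitz. Since $\int\partial_vg(z\mid v)\,dz=0$, for almost every $v$,
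$$\tilde r'(v)=\gamma\int(m'\lambda)(\gamma v+\beta^\top z)g(z\mid v)\,dz+\int\{r(\gamma v+\beta^\top z)-r(\gamma v)\}\,\partial_vg(z\mid v)\,dz.$$
Both $|1-\gamma|$ and $|\beta^\top z|$ are at most $\|b-\beta\|$. Using this and (2.4), we obtain
$$|\tilde r'-m'\tilde\lambda|\le Cn^{-1/2},\qquad 1/L\le\tilde\lambda\le L, \tag{S.4}$$
$$|\tilde\lambda(v)-\tilde\lambda(v')|\le Ch\kappa\qquad\text{whenever }|v-v'|\le2h. \tag{S.5}$$

**Integrals of the bin averages.** By the binomial Chernoff bound, every bin contains at least $cn/M$ observations, except with probability at most $Me^{-cn/M}\le\eta/4$. Condition further on retention and on bin memberships with this property. Let $\|\cdot\|_*$ denote the conditional root mean square, and define
$$e(\psi)=-\int\psi'\hat r-\int\psi m'\hat\lambda.$$

**Lemma 1.** *For every conditionally nonrandom Lipschitz function $\psi$ with $\psi(\pm1)=0$,*
$$\Big\|\int\psi(\hat\lambda-\tilde\lambda)\Big\|_*\le C\big(N^{-1/2}\|\psi\|_2+n^{-3/4}\|\psi'\|_2\big), \tag{S.6}$$
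$$\|e(\psi)\|_*\le C\big(N^{-1/2}\|\psi\|_2+n^{-1/2}\|\psi'\|_2\big). \tag{S.7}$$

*Proof.* The observations are conditionally independent, and the conditional second moment of $D_i$ is at most $L/\ell$. Summing over bins $I$,
$$\operatorname{Var}\Big(\int\psi\hat\lambda\Big)\le\frac{CM}{N}\sum_I\Big(\int_I\psi\Big)^2\le\frac CN\|\psi\|_2^2.$$
On each bin, the conditional mean $\bar\lambda$ of $\hat\lambda$ is the $g_V$-weighted average of $\tilde\lambda$. Since $g_V$ is Lipschitz and bounded below, $|\int_I(\bar\lambda-\tilde\lambda)|\le CM^{-2}$. Hence $|\int_{-1}^v(\bar\lambda-\tilde\lambda)|\le C/M$ for all $v$. Integration by parts bounds the bias by $C\|\psi'\|_2/M$, which proves (S.6).

For (S.7), write
$$e(\psi)=-\int\psi'(\hat r-\tilde r)-\int\psi m'(\hat\lambda-\tilde\lambda)+\int\psi(\tilde r'-m'\tilde\lambda).$$
The first term has variance at most $C\|\psi'\|_2^2/n$, because $0\le Z_i\le1$. Its mean is at most $C\|\psi'\|_2/M$ in absolute value, because $\tilde r$ is Lipschitz. Apply (S.6) to the second term and (S.4) to the third. ∎

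**An approximation to $\chi/\tilde\lambda$.** Let $I_j$ be the support of $\varphi_j$, and define
$$G_j=\frac1h\int\varphi_jp_jp_j^\top\tilde\lambda,\qquad \xi_j=\frac1h\int\chi\varphi_jp_j,\qquad Q_j=p_j^\top G_j^{-1}\xi_j,\qquad \psi_0=\sum_j\varphi_jQ_j.$$
By (S.4), the eigenvalues of $G_j$ lie in $[c,C]$. Since $\chi$ is bounded, so are $\xi_j$, the restriction of $Q_j$ to $I_j$, and $\psi_0$.

The polynomial $Q_j$ is the least-squares projection of $\chi/\tilde\lambda$ with weight $\varphi_j\tilde\lambda$. This projection reproduces constants, and its coefficients are bounded by a constant times the supremum of the projected function. If $o_j$ is the oscillation of $\chi/\tilde\lambda$ on $I_j$, it follows that
$$|Q_j-\chi/\tilde\lambda|+h|Q_j'|\le Co_j\qquad\text{on }I_j. \tag{S.8}$$
By (S.5), $o_j\le C(h\kappa+\int_{I_j}|\chi'|)$. There are at most $2/h$ indices $j$, and $\|\chi'\|_2^2\le C/H$. The Cauchy–Schwarz inequality and the bound $o_j\le C$ give
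$$\sum_jo_j^2\le ChA^2,\qquad h\sum_jo_j\le C\min(1,hA). \tag{S.9}$$

For integers $j$ omitted in Step 2, $\chi$ vanishes on $I_j$, and we set $Q_j=o_j=0$. Since $\sum_{j\in\mathbb Z}\varphi_j=1$,
$$\psi_0'=\sum_j\varphi_j'(Q_j-\chi/\tilde\lambda)+\sum_j\varphi_jQ_j'$$
almost everywhere on $[-1,1]$. At most two indices contribute at almost every point, so (S.8) and (S.9) yield
$$\|\psi_0'\|_2^2\le\frac Ch\sum_jo_j^2\le CA^2. \tag{S.10}$$

**Decomposition of the error.** Integration by parts and the moment conditions on $K$ give
$$\Big|\int\chi m'-\theta\Big|\le CH^s\le C\rho_{n,\ell}.$$
On $I_j$, Taylor's theorem gives $m'=p_j^\top a_j+R_j$, where $|R_j|\le Ch^{s-1}$ and $R_j$ is $C$-Lipschitz. If $\hat G_j$ is invertible, then
$$\hat a_j-a_j=\hat G_j^{-1}y_j,\qquad y_j=\frac1h\Big\{e(\varphi_jp_j)+\int\varphi_jp_jR_j\hat\lambda\Big\},$$
where $e$ acts coordinatewise. When all the $\hat G_j$ are invertible, we therefore have
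$$\hat\theta-\int\chi m'=h\sum_j\xi_j^\top\hat G_j^{-1}y_j-\sum_j\int\chi\varphi_jR_j=T_1+T_2+T_3+T_4,$$
where
$$T_1=e(\psi_0),\qquad T_2=\sum_j\int\varphi_jR_j(Q_j\tilde\lambda-\chi),$$
$$T_3=\int\Big(\sum_j\varphi_jQ_jR_j\Big)(\hat\lambda-\tilde\lambda),\qquad T_4=h\sum_j\xi_j^\top(\hat G_j^{-1}-G_j^{-1})y_j.$$

By (S.7) and (S.10), $\|T_1\|_*\le C(N^{-1/2}+n^{-1/2}A)$.

By (S.8) and (S.9), $|T_2|\le Ch^{s-1}\min(1,hA)$. If $h=n^{-1/(2s)}$, this is at most $Cn^{-1/2}A$. If $h=N^{-1/2}$, it is at most $CN^{-1/2}$.

Since $|R_j|\le Ch$, the function $\sum_j\varphi_jQ_jR_j$ is bounded and $C$-Lipschitz, and it vanishes at $\pm1$. Thus (S.6) gives $\|T_3\|_*\le CN^{-1/2}$.

It remains to bound $T_4$. Each coordinate of $\varphi_jp_j$ or $\varphi_jp_jp_j^\top$ has $L^2$ norm at most $Ch^{1/2}$, and its derivative has norm at most $Ch^{-1/2}$. Since $\hat\lambda\ge0$, the part of $y_j$ involving $R_j$ is bounded by $Ch^{s-1}(\hat G_j)_{11}$. Lemma 1 and $nh^4\ge1$ now give
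$$\|\hat G_j-G_j\|_*\le C(Nh)^{-1/2},\qquad \|y_j\|_*\le C\{(nh^3)^{-1/2}+(Nh)^{-1/2}+h^{s-1}\}. \tag{S.11}$$

Each entry of $\hat G_j$ is a sum of independent terms bounded by $C/(Nh)$, with total variance at most $C/(Nh)$. By (S.11), its mean is within $C(Nh)^{-1/2}$ of the corresponding entry of $G_j$. Bernstein's inequality shows that the event $\mathcal E=\{\max_j\|\hat G_j^{-1}\|\le C\}$ fails with probability at most
$$Ch^{-1}e^{-cNh}\le C\sqrt N\,e^{-c\sqrt N}\le\eta/4,$$
provided that $N_0$ is large. On $\mathcal E$, we have $\|\hat G_j^{-1}-G_j^{-1}\|\le C\|\hat G_j-G_j\|$. By Cauchy–Schwarz, (S.11) and (S.3), the conditional mean of $|T_4|I(\mathcal E)$ is at most
$$CN^{-1/2}\{(nh^4)^{-1/2}+(Nh^2)^{-1/2}+h^{s-3/2}\}\le CN^{-1/2}.$$

By (S.3), the conditional mean of $|\hat\theta-\theta|I(\mathcal E)$ is thus at most $C\rho_{n,\ell}$. The three excluded events have total probability at most $3\eta/4$, and Markov's inequality completes the proof. ∎

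### S4. Proof of Theorem 3

Take $X$ uniform on $B$ and $\beta=(1,0,\dots,0)^\top$. The index has a bounded density on $[-2,2]$. Let $f_*$ be a symmetric, compactly supported $C^\infty$ density equal to $1/12$ on $[-5,5]$. Let $\phi$ be a $C^\infty$ function supported on $[-1,1]$, with $0\le\phi\le1$ and $\phi(0)=1$.

We compare pairs of models $(m_0,f_0)$ and $(m_1,f_1)$, always with $m_0(u)=u$ and $f_0\ge1/24$ on $[-5,5]$. Given the index value $u$, the response in model $i$ has mass $1-F_i\{m_i(u)\}$ at $0$, mass $F_i\{m_i(u)-\ell\}$ at $\ell$, and density $f_i\{m_i(u)-y\}$ on $(0,\ell)$. In model 0, all three are at least $1/24$.

Bounding the Kullback–Leibler divergence by the chi-squared divergence gives, for one observation,
$$
\begin{aligned}
\mathrm{KL}(P_1,P_0)\le{}& C\int_{-2}^2\max_{y\in\{0,\ell\}}\big[F_1\{m_1(u)-y\}-F_0(u-y)\big]^2du\\
&+C\int_{-2}^2\int_0^\ell\big[f_1\{m_1(u)-y\}-f_0(u-y)\big]^2dy\,du.
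\end{aligned}\tag{S.12}
$$
If this is at most $1/(2n)$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. Every estimator then errs by at least $|\theta_1-\theta_0|/2$, with probability at least $1/4$, under one of the models. This is Le Cam's two-point argument (Tsybakov, 2009, Chapter 2).

It suffices to construct one such pair for each term of (3.1). Below, $c_*\le1/4$ is a sufficiently small positive constant.

**The first term.** Take $f_0=f_1=f_*$ and $m_1(u)=u+c_*H^s\phi\{(u-u_0)/H\}$. Both models belong to $\mathcal P$. The second integral in (S.12) vanishes, and the first is at most $Cc_*^2H^{2s+1}=Cc_*^2/n$. Once $H<u_0$, we have $\theta_1-\theta_0=c_*n^{-s/(2s+1)}$.

**The second term.** Put $\delta=c_*N^{-1/2}$, and take
$$f_0=f_*,\qquad m_1(u)=(1+\delta)u,\qquad F_1(t)=F_0\{t/(1+\delta)\}.$$
Both models belong to $\mathcal P$. In (S.12), the distribution functions differ by at most $\ell\delta$, and the densities by at most $\delta$. The divergence is at most $C\ell\delta^2=Cc_*^2/n$, whereas $\theta_1-\theta_0=c_*u_0N^{-1/2}$.

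**The third term.** Put $\tau=\ell\vee n^{-1/(2s)}$. If $\tau>u_0/16$, the third term of (3.1) is at most a constant times the second. Assume therefore that $\tau\le u_0/16$, and set
$$J=\lfloor u_0/(16\tau)\rfloor,\qquad \delta=c_*n^{-1/2}/\tau.$$
Then $J\tau\ge u_0/32$. Since $\tau^s\ge n^{-1/2}$, we also have $\delta\le c_*\tau^{s-1}$.

Fix a $C^\infty$ function $\Gamma$ supported in $(-4,4)$, with $0\le\Gamma\le1$ and $\Gamma=1$ on $[-3,3]$. For $1\le j\le2J$, let $z_j=(8j-4)\tau$ and $\sigma_j=(-1)^j\tau^\alpha/2$. On the whole real line, define
$$f_0(t)=f_*(t)+\frac1{12}\sum_{j=1}^{2J}\sigma_j\Gamma\Big(\frac{|t|-z_j}{\tau}\Big),$$
$$m_1'(t)=1+\delta\sum_{j=1}^{2J}\frac{(-1)^j}{1+\sigma_j}\,\phi\Big(\frac{|t|-z_j}{\tau}\Big),\qquad m_1(0)=0.$$
The terms in each sum have disjoint supports, contained in $0<|t|<u_0$. The function $m_1$ is odd and smooth, with $1/2\le m_1'\le3/2$ and $|m_1(t)-t|\le1/2$. Set
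$$f_1=f_0\circ m_1^{-1}.$$
This definition has no Jacobian factor, so we must check that $f_1$ is a density.

*Both models belong to $\mathcal P$.* The perturbations of $f_*$ cancel in pairs on integration. Thus $f_0$ is a symmetric density, with values in $[1/24,1/8]$ on $[-5,5]$. Its perturbation has size at most $\tau^\alpha$ and derivative at most $C\tau^{\alpha-1}$, so its $\alpha$-Hölder constant is bounded.

For $1\le i\le k+1$, the $i$th derivative of $m_1(t)-t$ is at most $C\delta\tau^{1-i}\le Cc_*\tau^{s-i}$ in absolute value. This gives Assumption A.2.

Because $f_0=(1+\sigma_j)/12$ on the support of the $j$th term of $m_1'-1$,
$$f_0(t)\{m_1'(t)-1\}=\frac\delta{12}\sum_{j=1}^{2J}(-1)^j\phi\Big(\frac{|t|-z_j}{\tau}\Big).$$
On each half-line, consecutive terms cancel on integration. With $F_1(t)=\int_{-\infty}^tf_1$, a change of variables gives
$$\big|F_1\{m_1(u)\}-F_0(u)\big|=\Big|\int_{-\infty}^uf_0\,(m_1'-1)\Big|\le\delta\tau=c_*n^{-1/2}, \tag{S.13}$$
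and the integral vanishes for $u\ge u_0$. Hence $f_1$ integrates to one. It is symmetric, smooth and compactly supported. Since $m_1^{-1}$ is 2-Lipschitz and maps $[-4,3]$ into $[-5,5]$, Assumption A.1 holds for $f_1$ as well.

*The uncensored observations have the same law.* We claim that
$$f_1\{m_1(u)-y\}=f_0(u-y)\qquad\text{for all }u\text{ and all }0\le y\le\ell. \tag{S.14}$$
The left side equals $f_0(v)$, where $v=m_1^{-1}\{m_1(u)-y\}\in[u-2y,u]$. If $m_1'=1$ throughout $[u-y,u]$, then $v=u-y$.

Otherwise, $[u-y,u]$ meets $[z-\tau,z+\tau]$ for some $z\in\{\pm z_j\}$. Since $y\le\tau$, we then have $u\in[z-\tau,z+2\tau]$. Both $v$ and $u-y$ lie in $[z-3\tau,z+3\tau]$, where $f_0$ is constant. This proves (S.14).

*The divergence is small.* By (S.14), the second integral in (S.12) vanishes. Integrating (S.14) over $y$ gives
$$F_1\{m_1(u)-\ell\}-F_0(u-\ell)=F_1\{m_1(u)\}-F_0(u).$$
By (S.13), the divergence is therefore at most $Cc_*^2/n$.

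*The links are separated.* Integrating $m_1'-1$ over $[0,u_0]$, we find that
$$|\theta_1-\theta_0|=\delta\tau J\Big(\frac1{1-\tau^\alpha/2}-\frac1{1+\tau^\alpha/2}\Big)\int\phi\ \ge\ \frac{c_*u_0}{32}\Big(\int\phi\Big)\,n^{-1/2}\tau^{\alpha-1}.$$

For small $c_*$, each of the three pairs has divergence at most $1/(2n)$. The largest of their separations is at least $c\rho_{n,\ell}$, which proves the theorem. ∎

### S5. Proof of Corollary 1

The third term of (3.1) is at most $n^{-(s-1)/(2s)}$. Hence $\rho_{n,\ell}\to0$ if and only if $n\ell\to\infty$.

The second term is $O(n^{-s/(2s+1)})$ if and only if $\ell^{-1}=O(n^{1/(2s+1)})$. In that case $\ell\ge n^{-1/(2s)}$ for large $n$, and the third term is $O(n^{-s/(2s+1)})$ if and only if $\ell^{-(2-2\alpha)}=O(n^{1/(2s+1)})$. Together, these conditions say that $\ell^{-1}=O(n^{\nu_*})$. Theorems 2 and 3 give both assertions. ∎
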